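# When Does Conditional Mixing Fail? A Parity Characterization for Masked Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent end-to-end guarantees for masked diffusion assume conditional mixing (CM): whichever tokens are visible, the distant ones have exponentially small average influence on a masked token. CM has been verified under positivity conditions and is known to fail under parity constraints. We prove a converse. For every mixing stationary source with finite excess entropy, the information that crosses a long gap under the worst mask converges to $\log k$ for an *integer* $k$, which is the size of the largest exact parity that a mask can expose. Influence tends to zero exactly when $k=1$. For finite hidden Markov sources, with no positivity assumption, influence either decays exponentially or persists along a periodic mask, and we give an algorithm that decides which. A mixing hidden Markov source therefore satisfies CM if and only if, for one gap length, every mask lets less than one bit through. Finally, block-local dilated decoding loses $\log k+o(1)$ nats per block on the worst prompt, while its error without a prompt is controlled by the two constant masks alone.

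## 1 Introduction

A masked diffusion model (MDM) is queried with many different sets of visible tokens. Its analysis therefore calls for decay of dependence that survives conditioning. Sheriff (2026) formalizes this as *conditional mixing* and derives from it a length-independent training budget and a dilated decoder with $O(\log N)$ steps. That paper verifies the assumption for Markov sources with a transition floor and for hidden Markov sources with a two-sided Doeblin kernel. It also observes that long-range parity constraints violate it. Much lies between these cases, including sources with forbidden transitions. Ordinary mixing does not settle the matter, because revealing tokens can create dependence. The definition is also hard to check, since it ranges over all masks of all lengths.

We ask **whether a mixing source can fail conditional mixing for any reason other than a parity**. For hidden Markov sources the answer is no.

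- *Quantization.* For any mixing source with finite excess entropy, the worst-mask information across a gap decreases to $\log k$, where $k$ is the size of the largest parity (Theorem 1). No limit strictly between zero and one bit is possible.
- *Hidden Markov sources.* Influence decays exponentially or not at all. Every failure occurs on a periodic mask, and CM is decidable from the parameters (Theorem 2). This gives a necessary and sufficient one-bit test and new sufficient conditions (Corollary 1).
- *Decoding.* The number $\log k$ is the asymptotic worst-prompt error per block of block-local dilated decoding (Theorem 3). Without a prompt, the end-to-end guarantee extends to sources that fail CM, including all irreducible aperiodic Markov sources of finite order (Corollary 2).

The main text sketches the arguments and Appendix A gives them in full.

## 2 Related work

**Mixing conditions for masked diffusion.** The closest work is Sheriff (2026), whose Propositions 1 and 2 give sufficient conditions for a worst-case form of CM, with explicit constants. We characterize the averaged form. Huang, Li and Montanari (2026) characterize the success of finite-window MDMs on a class of sparse graphical models through correlation decay under independent random masks. We treat the worst mask on a line, and random masks cannot detect the obstruction we find (Remark 1).

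**Limits of mixing coefficients.** For an ergodic process and a fully masked gap, the information between past and future tends to infinity or to the logarithm of a period (Berbee, 1979; Bradley, 1980, 2005). Theorem 1 is an analogue for partly visible gaps, where the integer can exceed one even for finitely dependent sources. Its proof adapts two classical ideas: the equality of past and future tails (Rokhlin and Sinai, 1961), and the uniformity of the fibers of a finite ergodic extension. The class degree of Allahbakhshi and Quas (2013) is a related integer for a fixed factor map.

**Filter stability and matrix products.** Kaijser (1975) gave a permutation example in which a filter never forgets its prior. Chigansky and van Handel (2010) characterized unique ergodicity of finite filters. These results concern the hidden state under a fixed observation channel, whereas CM concerns observable tokens under every mask. We borrow a submultiplicative sum of second exterior powers from Benoist et al. (2019). Our silent vectors resemble the dark subspaces of Maassen and Kümmerer (2006). Termination of our algorithm uses the Hilbert-basis method, as in Benedikt et al. (2017). Some other questions about all products of given matrices are undecidable (Blondel and Tsitsiklis, 2000).

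**Parallel decoding.** Luxembourg et al. (2025) introduced coarse-to-fine dilated scheduling. Wen et al. (2026) determine optimal step counts for several families and decode finite-order Markov laws by bisection. The upper bound in Theorem 3 generates separated blocks and then fills the gaps, an idea Brandão and Kastoryano (2019) use to prepare thermal states.

## 3 Conditional mixing and gap information

Let $x=(x_i)_{i\in\mathbb Z}$ be a stationary source with law $\pi$ on a finite vocabulary $\mathcal V$, and let $S$ be the shift. The source is *mixing* if $\pi(A\cap S^{-t}B)\to\pi(A)\pi(B)$ for all events $A,B$. Logarithms are natural.

**Conditional mixing.** Following Sheriff (2026), define

$$\bar\kappa(d)=\sup_{i,z,A}\ \mathbb E\,\mathrm{TV}\big(\pi(x_i\in\cdot\mid x_z),\ \pi(x_i\in\cdot\mid x_{z\setminus A})\big).$$

Here $z\not\ni i$ is a finite set of visible positions, and $A\subseteq z$ contains only positions at distance more than $d$ from $i$. The supremum covers all sequence lengths, and $\bar\kappa$ is nonincreasing. The source satisfies *CM* if $\bar\kappa(d)\le C_0e^{-d/\tau_c}$ for some $C_0,\tau_c<\infty$.

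**Gap information.** A *mask* $m$ is a binary sequence. It produces the observation $y$, with $y_i=x_i$ if $m_i=1$ and $y_i=\mathsf{mask}$ otherwise. For $m\in\{0,1\}^d$ let

$$J(m)=I(x_{\le0};x_{>d}\mid y_{1:d}),\qquad J_d=\max_{m\in\{0,1\}^d}J(m).$$

Thus $J_0=I(x_{\le0};x_{>0})$ is the *excess entropy*. The sequence $J_d$ is nonincreasing, and $\bar\kappa(d)\le\sqrt{J_d}$ (Lemma 1).

**Parities.** A *stationary mask* is a stationary ergodic process $m\in\{0,1\}^{\mathbb Z}$ independent of $x$. A periodic pattern with a uniformly random phase is an example.

**Definition 1 (Parity).** A *parity of size $k$* along a stationary mask $m$ consists of measurable functions $\theta_0(m,x)\in[k]$ and $\sigma_0(y)\in\mathrm{Sym}(k)$ whose shifts $\theta_t=\theta_0\circ S^t$ and $\sigma_t=\sigma_0\circ S^t$ satisfy

$$\theta_0\text{ is uniform given }y,\qquad \theta_{t+1}=\sigma_t(\theta_t)\quad\text{almost surely}.$$

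The visible tokens say nothing about any single $\theta_t$, yet they determine exactly how any two are related. Every source has a parity of size one.

**Example 1 (Every size occurs).** Let $a_t$ be independent and uniform on $\mathbb Z_k$, and set

$$x_t=(a_t,\ a_{t+1}-a_{t-1}).$$

The past $x_{\le0}$ carries the same information as $a_{\le1}$, and $x_{>d}$ the same as $a_{\ge d}$. Hence $J(00)=J(11)=0$, so the source is finitely dependent and Markov of order two. Both masks of length one have gap information $\log k$.

Now reveal every other token, and let $\theta_t$ be the value of $a$ at whichever of $t,t+1$ is masked. The visible tokens give the increments of $\theta$. They do not change when a constant is added to $a$ at all masked positions, so $\theta$ is a parity of size $k$. Thus $J_d=\log k$ for every $d\ge1$.

## 4 Quantization of gap information

Example 1 was built from a group. The next theorem assumes no algebraic structure and recovers one.

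**Theorem 1 (Quantization).** *Let $\pi$ be stationary and mixing, with $J_0<\infty$. Its parities have a largest size $k\le e^{J_0}$, which we call the* parity index*, and:*

*(a) $J_d\downarrow\log k$.*

*(b) The following are equivalent: $\bar\kappa(d)\to0$; $\ k=1$; $\ J_d<\log2$ for some $d$.*

*(c) In every parity and for every $s$, the variable $\theta_0$ is almost surely a function of $(y,x_{\le s})$, and also a function of $(y,x_{>s})$.*

*Proof sketch.* By compactness, some stationary mask attains $\lim J_d$. Along that mask, consider everything that the visible tokens and the arbitrarily remote future determine. This $\sigma$-field is shift invariant, so its information about $x_{\le s}$, given $y$, does not depend on $s$. That information is finite, which forces the remote past to determine the whole field. The field therefore has finite entropy given $y$ and consists of atoms. The mass of the realized atom is shift invariant, so ergodicity makes it a constant $1/k$ (Appendix A.2).

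Both hypotheses matter. A sequence that repeats one biased coin flip forever is not mixing, and its $J_d$ equals the entropy of that flip. If $J_0=\infty$, then $J_d\ge J(1^d)\ge J_0-d\log|\mathcal V|$ is infinite for every $d$.

**Remark 1 (Limits of random masks).** An i.i.d. mask with positive visibility contains arbitrarily long visible runs. By Lemma 1(a), its average gap information tends to zero whenever $J_0<\infty$, whatever the parity index. In Example 1 it decays exponentially, since $J(m)=0$ unless $m$ alternates. Influence measurements under such masks, like those of Sheriff (2026), therefore cannot certify CM.

## 5 Hidden Markov sources

A *finite hidden Markov source* is given by nonnegative matrices $(M_a)_{a\in\mathcal V}$ on a finite state set $\mathcal H$, with $\Gamma=\sum_aM_a$ stochastic, and a stationary distribution $\mu$ of $\Gamma$. Word probabilities are

$$\pi(a_1\cdots a_d)=\mu M_{a_1}\cdots M_{a_d}\mathbf 1.$$

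This includes state-emitting models and finite-order Markov sources. We have $J_0\le\log|\mathcal H|$, and the source is mixing whenever $\Gamma$ is irreducible and aperiodic. Theorem 1 gives no rate when $k=1$. For these sources the rate is automatically exponential.

**Theorem 2 (Dichotomy and decidability).** *Every finite hidden Markov source, mixing or not, satisfies exactly one of the following.*

*(i) It satisfies CM.*

*(ii) There is a periodic mask $m$ with $\inf_dJ(m_{1:d})>0$, and $\inf_d\bar\kappa(d)>0$.*

*For rational parameters, an algorithm decides which case holds.*

*Proof sketch.* Call a signed combination of predictive states *silent* along a mask if the visible tokens neither reveal it nor shrink it. Suppose that for some length no mask has a nonzero silent vector. A martingale argument then shows that long transfer matrices are close to rank one on average, and submultiplicativity makes the convergence exponential. To handle the other case, we measure shrinking in a polyhedral norm, which turns silence into linear conditions on second moments. The second moments that survive some mask of length $d$ form a finite union of subspaces. These unions decrease and so stabilize. This gives both the algorithm and the periodic mask (Appendix A.3).

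**Corollary 1 (One-bit test).** *For a mixing finite hidden Markov source, the following are equivalent.*

1. *It satisfies CM.*
2. *It has no parity of size at least two.*
3. *It has no such parity along a periodic mask.*
4. *$J_d<\log2$ for some $d\ge0$.*

*In particular, CM holds if the excess entropy is below one bit. It also holds if $\pi(uu')\ge c\,\pi(u)\pi(u')$ for some $c>0$ and all words $u,u'$.*

Example 1 with $k=2$ shows that the threshold in item 4 is sharp. The product condition holds for Doeblin kernels with arbitrary state emissions. It also holds whenever $\Gamma$ is irreducible and aperiodic and the masked conditionals have a positive floor. It thus contains both families of Sheriff (2026), although it yields only the averaged form of CM, without explicit constants.

## 6 End-to-end guarantees

The dilated schedule with spacing $2g$ unmasks the positions congruent to $t$ modulo $2g$ at step $t=1,\dots,2g$. Tokens in one step are drawn independently given the visible ones. Split $[N]$ into consecutive intervals $A_1,G_1,A_2,G_2,\dots$ of length $g$, truncated at $N$. The first $g$ steps fill the $A_j$, and the last $g$ steps fill the $G_j$.

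A *prompt* is a set $z\subseteq[N]$ whose tokens are given in advance and skipped by the schedule. The error on it is

$$\mathcal K(z)=\mathbb E\,\mathrm{KL}\big(\pi(x_{1:N}\in\cdot\mid x_z)\,\Vert\,p_{\mathrm{alg}}(\cdot\mid x_z)\big).$$

A *block-local* denoiser may read the entire prompt. Among generated tokens, it reads only those in $A_j$ when predicting in $A_j$, and only those in $A_j\cup G_j\cup A_{j+1}$ when predicting in $G_j$.

**Theorem 3 (The cost of a parity).** *Let $\pi$ be stationary.*

*(a) For every prompt $z$, dilated decoding with a suitable block-local denoiser achieves*

$$\mathcal K(z)\le\sum_{j=1}^{\lceil N/2g\rceil}\big[J(m^{(j)})+J(1^g)\big],$$

*where $m^{(j)}\in\{0,1\}^g$ is the pattern of $z$ on $G_j$, padded with zeros if necessary.*

*(b) If $\pi$ is mixing with $J_0<\infty$ and parity index $k$, then*

$$\Big(\Big\lfloor\frac N{2g}\Big\rfloor-1\Big)_+\big(\log k-o(1)\big)\ \le\ \max_z\ \min_{\text{block-local}}\mathcal K(z)\ \le\ \Big\lceil\frac N{2g}\Big\rceil\big(\log k+o(1)\big)$$

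*as $g\to\infty$, uniformly in $N$. The lower bound also holds for every fixed $T$-step schedule whose denoiser reads generated tokens only within distance $w$, provided $2wT\le g$.*

*Proof sketch.* The chain rule charges each block for two things: dependence between $A_j$ and $A_{j+1}$, and dependence across the fully visible $A_j$. If the prompt follows a mask that carries a parity of size $k$, neighboring intervals share nearly $\log k$ nats. A local sampler generates them independently and loses that amount (Appendix A.4).

When $k\ge2$, bounded error on all prompts thus forces $wT=\Omega(N)$. With no prompt, only the constant masks appear in (a).

To state the consequence for learning, let $\mathcal F_w$ be the window class of Sheriff (2026). It consists of all maps from the $2w$ neighboring symbols, masked or not, to distributions on $\mathcal V$ with entries at least $p_{\min}$. Training under the dilated weighting means predicting one uniformly chosen position per sequence from the tokens that the schedule reveals before it.

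**Corollary 2 (End-to-end guarantee without CM).** *Suppose $J(0^g)+J(1^g)\le Ce^{-g/\tau}$ for all $g\ge1$, where $C\ge2$. For $\varepsilon'\in(0,1]$, take*

$$g=\lceil\tau\log(C/\varepsilon')\rceil,\qquad p_{\min}=\frac{\varepsilon'}{10|\mathcal V|\log(10|\mathcal V|/\varepsilon')}.$$

*Train the empirical risk minimizer over $\mathcal F_{2g}$ under the dilated weighting. With $\mathrm{poly}(1/\varepsilon')\log(2/\delta)$ training sequences, independent of $N$, decoding in $2g$ steps satisfies*

$$\mathrm{KL}(\pi\Vert p_{\mathrm{alg}})\le2N\varepsilon'$$

*with probability at least $1-\delta$. In particular, $O(\tau\log(CN/\varepsilon))$ steps give total error $\varepsilon\le1$.*

For an irreducible aperiodic hidden chain, $J(0^g)$ decays exponentially. For an order-$r$ Markov source, $J(1^g)=0$ once $g\ge r$. The corollary therefore covers all irreducible aperiodic Markov sources of finite order, with no floor.

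**Remark 2 (The order of the residues matters).** Example 1 is sampled exactly by four dilated steps. Now take any even spacing $b$, reveal the odd residues first, and then reveal residue $2$. Given the odd positions, the variables $a_2,a_{2+b},\dots$ are uniform and determine one another. That step alone costs at least $(\lfloor N/b\rfloor-1)\log k$, even with an exact denoiser of unlimited context.

## 7 Discussion

Among mixing sources with finite excess entropy, influence persists at all distances exactly when some mask exposes a parity. For hidden Markov sources this is the only way CM can fail, and it can be detected algorithmically. A parity obstructs local infilling, but it need not obstruct unprompted dilated generation.

We prove that the algorithm terminates but give no useful bound on its running time or on $\tau_c$. We do not treat the worst-case ("strong") form of CM or masks that adapt to token values. Sources with infinite excess entropy, which may include natural language, fall outside Theorem 1.

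## References

- M. Allahbakhshi and A. Quas. Class degree and relative maximal entropy. *Trans. Amer. Math. Soc.*, 2013.
- K. Audenaert. A sharp continuity estimate for the von Neumann entropy. *J. Phys. A*, 2007.
- M. Benedikt, T. Duff, A. Sharad and J. Worrell. Polynomial automata: zeroness and applications. *LICS*, 2017.
- T. Benoist, M. Fraas, Y. Pautrat and C. Pellegrini. Invariant measure for quantum trajectories. *Probab. Theory Related Fields*, 2019.
- H. Berbee. *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, 1979.
- V. Blondel and J. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems Control Lett.*, 2000.
- R. Bradley. On the strong mixing and weak Bernoulli conditions. *Z. Wahrsch. Verw. Gebiete*, 1980.
- R. Bradley. Basic properties of strong mixing conditions. *Probab. Surveys*, 2005.
- F. Brandão and M. Kastoryano. Finite correlation length implies efficient preparation of quantum thermal states. *Comm. Math. Phys.*, 2019.
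- P. Chigansky and R. van Handel. A complete solution to Blackwell's unique ergodicity problem for hidden Markov chains. *Ann. Appl. Probab.*, 2010.
- B. Huang, R. Li and A. Montanari. Point-to-set correlations and masked diffusions. arXiv:2612.06473, 2026.
- T. Kaijser. A limit theorem for partially observed Markov chains. *Ann. Probab.*, 1975.
- O. Luxembourg, H. Permuter and E. Nachmani. Plan for speed: dilated scheduling for masked diffusion language models. Preprint, 2025.
- H. Maassen and B. Kümmerer. Purification of quantum trajectories. In *Dynamics & Stochastics*, 2006.
- V. Rokhlin and Ya. Sinai. Construction and properties of invariant measurable partitions. *Dokl. Akad. Nauk SSSR*, 1961.
- F. Sheriff. End-to-end guarantees for masked diffusion models under conditional mixing. arXiv:2610.39444, 2026.
- P. Walters. *An Introduction to Ergodic Theory*. Springer, 1982.
- C. Wen, W. Liang, J. Lu and Z. Lin. Serial depth of adaptive parallel sampling: lower bounds and schedules for masked diffusion models. arXiv:2608.25505, 2026.
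- A. Wyner. A definition of conditional mutual information for arbitrary ensembles. *Information and Control*, 1978.

# Appendix

## A Proofs

Appendix A.1 relates gap information to influence. Appendices A.2, A.3 and A.4 prove the results of Sections 4, 5 and 6.

### A.1 Information lemmas

All $\sigma$-fields are completed. Conditional mutual information between $\sigma$-fields is the supremum over finite-valued variables measurable with respect to them (Wyner, 1978). It obeys the chain rule and is continuous along increasing sequences in either unconditioned argument.

If $\mathcal A'\subseteq\mathcal A\vee\mathcal C$ and $\mathcal B'\subseteq\mathcal B\vee\mathcal C$, the chain rule gives

$$I(\mathcal A;\mathcal B\mid\mathcal C)=I(\mathcal A';\mathcal B\mid\mathcal C)+I(\mathcal A;\mathcal B'\mid\mathcal C,\mathcal A')+I(\mathcal A;\mathcal B\mid\mathcal C,\mathcal A',\mathcal B').$$

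The middle term is at most $I(\mathcal A;\mathcal B'\mid\mathcal C)$. Hence conditioning on parts of the two sides cannot increase information, and when $I(\mathcal A;\mathcal B\mid\mathcal C)<\infty$,

$$0\le I(\mathcal A;\mathcal B\mid\mathcal C)-I(\mathcal A;\mathcal B\mid\mathcal C,\mathcal A',\mathcal B')\le I(\mathcal A';\mathcal B\mid\mathcal C)+I(\mathcal A;\mathcal B'\mid\mathcal C).\tag{1}$$

**Lemma 1 (Gap information and influence).**

*(a) If $m'$ is a contiguous subword of $m$, then $J(m)\le J(m')$. If $J_0<\infty$, then $J(1^\ell)\to0$.*

*(b) $\bar\kappa(d)\le\sqrt{J_d}$.*

*(c) If $J_0<\infty$ and $\bar\kappa(d)\to0$, then $J_d\to0$.*

*Proof.* (a) Extending the gap by one position removes a token from one side, possibly after conditioning on it. Neither operation increases information. Also $J(1^\ell)=J_0-I(x_{\le0};x_{1:\ell})\to0$.

(b) Split $z$ into the part $z_0$ within distance $d$ of $i$, the far left part $z_-$, and the far right part $z_+$. Since $z_0\subseteq z\setminus A$,

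$$I(x_i;x_A\mid x_{z\setminus A})\le I(x_i;x_{z_-}\mid x_{z_0})+I(x_i;x_{z_+}\mid x_{z_0},x_{z_-})\le2J_d.$$

The last step uses the $d$ positions to the left of $i$ as the gap for the first term, and the $d$ positions to its right for the second. Pinsker's and Jensen's inequalities give the claim.

(c) Distributions on $\mathcal V$ at total variation distance $t$ differ in entropy by at most $\eta(t)=t\log(e|\mathcal V|/t)$ (Audenaert, 2007). This function is concave and nondecreasing on $[0,1]$. For $m\in\{0,1\}^d$, the chain rule gives

$$J(m)=I(x_{\le0};x_{d+1:d+\ell}\mid y_{1:d})+J(m1^\ell)\le\ell\,\eta(\bar\kappa(d))+J(1^\ell).$$

Here each of the $\ell$ single-token terms is bounded first for a finite past and then by continuity. Let $d\to\infty$ and then $\ell\to\infty$. ∎

### A.2 Quantization of gap information

We use two standard facts (Walters, 1982). The product of an ergodic system and a mixing system is ergodic. Every nonempty closed shift-invariant subset of $\{0,1\}^{\mathbb Z}$ supports an ergodic invariant probability measure.

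**Lemma 2 (One stationary mask).** *Let $\pi$ be mixing with $J_0<\infty$, and let $m$ be a stationary mask. The parities along $m$ have a largest size $k_m$, and $\mathbb EJ(m_{1:d})\downarrow\log k_m$. Each of these parities satisfies Theorem 1(c).*

*Proof.* The pair $(m,x)$ is ergodic, and $y$ determines $m$. Define

$$\mathcal P=\bigcap_t\sigma(y,x_{>t}).$$

Both $\mathcal P$ and $\sigma(y)$ are shift invariant.

*Conditioning on all visible tokens.* Since $m$ is independent of $x$, we have $\mathbb EJ(m_{1:d})=I(x_{\le0};x_{>d}\mid m,y_{1:d})$. Apply (1) with $\mathcal A'=\sigma(y_{\le0})$ and $\mathcal B'=\sigma(y_{>d})$. This gives

$$0\le\mathbb EJ(m_{1:d})-I(x_{\le0};x_{>d}\mid y)\le\beta(d),$$

where

$$\beta(d)=I(y_{\le0};x_{>d}\mid m,y_{1:d})+I(x_{\le0};y_{>d}\mid m,y_{1:d}).\tag{2}$$

By stationarity and the chain rule, the two terms of $\beta(d)$ equal

$$I(y_{\le0};x_{>0}\mid m)-I(y_{1-d:0};x_{>0}\mid m)\quad\text{and}\quad I(x_{\le0};y_{>0}\mid m)-I(x_{\le0};y_{1:d}\mid m).$$

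All four quantities are at most $J_0$. By continuity, $\beta(d)\to0$.

*Passing to the tail.* Let $B=x_{1-\ell:0}$. By the chain rule and (1),

$$I(x_{\le0};\mathcal P\mid y)\le I(x_{\le0};x_{>d}\mid y)\le I(B;x_{>d}\mid y)+J(1^\ell).$$

Since $B$ is finite-valued, reverse martingale convergence gives $H(B\mid y,x_{>d})\to H(B\mid\mathcal P)$. Thus $I(B;x_{>d}\mid y)$ tends to $I(B;\mathcal P\mid y)\le I(x_{\le0};\mathcal P\mid y)$. Letting $d\to\infty$ and then $\ell\to\infty$ yields

$$\lim_d\mathbb EJ(m_{1:d})=I(x_{\le0};\mathcal P\mid y)=:h\le J_0.$$

*The past determines the tail.* By shift invariance, $I(x_{\le s};\mathcal P\mid y)=h$ for every $s$. Letting $s\to\infty$ gives $I(x;\mathcal P\mid y)=h$. Since $h<\infty$, subtraction gives

$$I(x_{>s};\mathcal P\mid y,x_{\le s})=0.$$

Every finite-valued $\mathcal P$-measurable variable $\zeta$ is a function of $(x,y)$. Therefore $H(\zeta\mid y,x_{\le s})=0$, and

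$$\mathcal P\subseteq\sigma(y,x_{\le s})\ \text{ for all }s,\qquad h=\sup_\zeta H(\zeta\mid y).\tag{3}$$

*The atoms have equal mass.* The probability space is standard, so up to null sets $\mathcal P$ is generated by one variable $\Theta\in[0,1]$. Let $p$ be the conditional mass, given $y$, of the realized value of $\Theta$. Let $p_n$ be the corresponding mass for the $n$th dyadic quantization $\Theta_n$. Then $p_n\downarrow p$, and

$$\mathbb E[-\log p]=\lim_nH(\Theta_n\mid y)=\lim_nI(x;\Theta_n\mid y)=h<\infty.$$

So $p>0$ almost surely, and the conditional law of $\Theta$ is purely atomic.

The variable $\Theta\circ S$ also generates $\mathcal P$. Hence $\Theta$ and $\Theta\circ S$ are almost surely functions of each other, and their realized values have the same mass given $y$. Since $y\circ S$ generates the same $\sigma$-field as $y$, this says $p\circ S=p$. By ergodicity, $p$ is constant. For almost every $y$, all atoms then have mass $p$. It follows that $p=1/k_m$ for an integer $k_m$, and $h=\log k_m$.

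*Constructing the parity.* Let $\theta_0$ be the rank of $\Theta$ among its $k_m$ conditional atoms. It is uniform given $y$, and $\sigma(y,\theta_0)=\mathcal P$. Its shift $\theta_1$ is $\mathcal P$-measurable, so $\theta_1=\sigma_0(\theta_0)$ for a $y$-measurable map $\sigma_0:[k_m]\to[k_m]$. Both variables are uniform given $y$, so this map is a permutation.

*Maximality.* Let $\theta'$ be any parity of size $k'$ along $m$, and fix $t$. With arbitrarily small error probability, $\theta'_0$ equals a function of $(m,x)_{-L:L}$ for some $L$. With the same error, $\theta'_{t+L+1}$ equals a function of $(y,x_{>t})$. The $y$-measurable permutations recover $\theta'_0$ from $\theta'_{t+L+1}$. Hence $\theta'_0$ is $\sigma(y,x_{>t})$-measurable for every $t$, that is, $\mathcal P$-measurable. Now (3) gives both $\log k'\le h$ and Theorem 1(c). ∎

*Proof of Theorem 1.* Let $J_\infty=\lim_dJ_d$. Lemma 2 gives $\log k_m\le J_\infty\le J_0$ for every stationary mask.

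Let $\mathcal M$ be the set of bi-infinite masks all of whose finite subwords have gap information at least $J_\infty$. This set is closed and shift invariant. To see that it is nonempty, take a maximizer for $J_{2d}$ and center it at the origin. By Lemma 1(a), all its subwords have gap information at least $J_{2d}\ge J_\infty$. Any coordinatewise limit point as $d\to\infty$ lies in $\mathcal M$.

An ergodic measure on $\mathcal M$ defines a stationary mask with $\log k_m\ge J_\infty$. This proves (a). Part (b) follows from (a) and Lemma 1, and part (c) is contained in Lemma 2. ∎

### A.3 Hidden Markov sources

Delete the states of zero stationary probability, so that $\mu>0$. Set $M_{\mathsf{mask}}=\Gamma$. For a finite mask $m$, let $\mathcal W(m)$ be the set of words over $\mathcal V\cup\{\mathsf{mask}\}$ with visibility pattern $m$. For such a word $\xi$, write $M_\xi$ for the matrix product, so that $\pi(\xi)=\mu M_\xi\mathbf 1$. The letters $u,u'$ denote unmasked words, possibly empty. Constants $C$ depend only on the model and may change from line to line.

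**The predictive space.** We first discard hidden differences that no future token can reveal. Let $\mathcal O=\mathrm{span}\{M_u\mathbf 1\}$, and let $\Phi$ be the finite vertex set of the polytope $\{\phi\in\mathcal O:\|\phi\|_\infty\le1\}$. On row vectors define the seminorm

$$\|v\|=\max_{\phi\in\Phi}v\phi.$$

Let $\mathcal U$ be $\mathrm{span}\{\mu M_u\}$ modulo its vectors of seminorm zero. Each $M_a$ acts on $\mathcal U$, the mass $v\mathbf 1$ is well defined there, and $\|\mu M_\xi\|=\pi(\xi)$.

If every $\phi_\xi$ lies in the polytope, so does $\sum_{\xi\in\mathcal W(m)}M_\xi\phi_\xi$. Consequently,

$$\sum_{\xi\in\mathcal W(m)}\|vM_\xi\|\le\|v\|.\tag{4}$$

Fix a finite set $\mathcal S$ of words such that the vectors $\mu M_u$ with $u\in\mathcal S$ span $\mathcal U$ and the vectors $M_u\mathbf 1$ with $u\in\mathcal S$ span $\mathcal O$. Fix also a Euclidean structure on $\mathcal U$. Let $s_1(\xi)\ge s_2(\xi)$ be the two largest singular values of $M_\xi$ on $\mathcal U$, with $s_2=0$ if $\dim\mathcal U=1$. Since $\|\mu M_uM_\xi\|=\pi(u\xi)\le\pi(\xi)$, we have $s_1(\xi)\le C\pi(\xi)$. Words of probability zero thus act as zero, and we omit them from sums.

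Define the residual

$$r_\xi(v)=vM_\xi-\frac{vM_\xi\mathbf 1}{\pi(\xi)}\,\mu M_\xi$$

and the sums

$$R(m)=\sum_{u\in\mathcal S}\sum_{\xi\in\mathcal W(m)}\|r_\xi(\mu M_u)\|,\qquad F(m)=\sum_{\xi\in\mathcal W(m)}\sqrt{s_1(\xi)s_2(\xi)}.$$

The product $s_1s_2$ is the operator norm of the second exterior power. Hence

$$F(mm')\le F(m)F(m'),\qquad F(m)\le C.\tag{5}$$

**Lemma 3 (Comparisons).** *We have*

$$\bar\kappa(d)\le C\max_{|m|=d}F(m),\qquad F(m)\le C\sqrt{R(m)},\qquad R(m)\le C\sqrt{J(m)}.$$

*Proof.* Given the gap word $\xi$, consider the $\ell$ tokens before it and the $\ell$ tokens after it. Let $t(\xi)$ be the supremum over $\ell$ of the total variation distance between their joint law and the product of their two marginal laws.

*First bound.* The quantity $\pi(u\xi u')\pi(\xi)-\pi(u\xi)\pi(\xi u')$ is the $2\times2$ determinant obtained by pairing the rows $\mu M_u,\mu$ with the columns $M_{u'}\mathbf 1,\mathbf 1$ through $M_\xi$. Since $\|M_{u'}\mathbf 1\|_\infty\le\pi(u')/\min\mu$, its absolute value is at most $C\pi(u)\pi(u')s_1(\xi)s_2(\xi)$. Summing over $u,u'\in\mathcal V^\ell$ gives

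$$\pi(\xi)^2\,t(\xi)\le Cs_1(\xi)s_2(\xi).$$

As $t\le\sqrt t$, we obtain $\sum_{\xi\in\mathcal W(m)}\pi(\xi)t(\xi)\le CF(m)$.

For any finite-valued $U,X,Y$, the triangle inequality gives

$$\mathbb E\,\mathrm{TV}(P_{X\mid U,Y},P_{X\mid Y})=\mathrm{TV}(P_{UXY},P_{UY}P_{X\mid Y})\le2\,\mathrm{TV}(P_{UXY},P_U\otimes P_{XY}).$$

Apply this conditionally on the word formed by the $d$ positions to the left of $i$. Take $X=x_i$, let $U$ be the visible tokens farther left, and let $Y$ be the visible tokens to the right of $i$. Removing $U$ then moves the conditional by at most $C\max_{|m|=d}F(m)$ on average. The far right tokens are removed in the same way. The sets $z$ and $z\setminus A$ have the same near part, so another triangle inequality bounds $\bar\kappa(d)$.

*Second bound.* The map $M_\xi$ differs from a map of rank one by $r_\xi$. Hence $s_2(\xi)\le C\sum_{u\in\mathcal S}\|r_\xi(\mu M_u)\|$. Combine this with $s_1(\xi)\le C\pi(\xi)$ and apply Cauchy–Schwarz.

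*Third bound.* We have

$$|r_\xi(\mu M_u)M_{u'}\mathbf 1|=\Big|\pi(u\xi u')-\frac{\pi(u\xi)\pi(\xi u')}{\pi(\xi)}\Big|\le\pi(\xi)t(\xi).$$

Also $\|v\|\le C\sum_{u'\in\mathcal S}|vM_{u'}\mathbf 1|$. Thus $R(m)\le C\sum_\xi\pi(\xi)t(\xi)$, and Pinsker's and Jensen's inequalities finish the proof. ∎

**Definition 2 (Silent vector).** A vector $v\in\mathcal U$ is *silent along* a finite mask $m$ if

$$vM_\xi\mathbf 1=0\ \text{ for all }\xi\in\mathcal W(m),\qquad\sum_{\xi\in\mathcal W(m)}\|vM_\xi\|=\|v\|.$$

By additivity of masses and (4), silence along $mm'$ implies silence along $m$. It also implies that every $vM_\xi$ with $\xi\in\mathcal W(m)$ is silent along $m'$.

If $v\ne0$ is silent along $m$, then $r_\xi(v)=vM_\xi$. Expanding $v$ in the vectors $\mu M_u$, $u\in\mathcal S$, gives $\|v\|\le C\|v\|R(m)$. By Lemma 3, there is therefore $c_0>0$, depending only on the model, such that

$$\text{some nonzero vector is silent along }m\quad\Longrightarrow\quad J(m)\ge c_0.\tag{6}$$

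**Lemma 4 (No silent vector implies CM).** *If, for some $\ell\ge1$, no nonzero vector is silent along any mask of length $\ell$, then CM holds.*

*Proof.* For each mask $m'$ of length $\ell$, the continuous function

$$v\mapsto\|v\|-\sum_{\xi'\in\mathcal W(m')}\|vM_{\xi'}\|+\sum_{\xi'\in\mathcal W(m')}|vM_{\xi'}\mathbf 1|$$

is positive on the unit sphere. By compactness and homogeneity, there is $\gamma\in(0,1)$ such that, for all $v$ and all these masks,

$$\sum_{\xi'}\|vM_{\xi'}\|\le(1-\gamma)\|v\|+\sum_{\xi'}|vM_{\xi'}\mathbf 1|.\tag{7}$$

Fix a mask $m$ of length $K\ell$ and a word $u\in\mathcal S$. Write $r_\xi=r_\xi(\mu M_u)$ and $p_\xi=\pi(u\xi)/\pi(\xi)$. The variables $P^u_j=p_{y_{1:j\ell}}$ are conditional probabilities of one event in the past, so they form a martingale in $[0,1]$. Orthogonality of increments and Cauchy–Schwarz give

$$\sum_{j<K}\mathbb E|P^u_{j+1}-P^u_j|\le\sqrt K.$$

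Directly from the definitions,

$$r_{\xi\xi'}=r_\xi M_{\xi'}-(p_{\xi\xi'}-p_\xi)\,\mu M_{\xi\xi'},\qquad r_\xi M_{\xi'}\mathbf 1=(p_{\xi\xi'}-p_\xi)\,\pi(\xi\xi').$$

Apply (7) to each $r_\xi$, and sum over $\xi$ and $u$. With $R_j=R(m_{1:j\ell})$, this gives

$$R_{j+1}\le(1-\gamma)R_j+2\sum_{u\in\mathcal S}\mathbb E|P^u_{j+1}-P^u_j|.$$

Summing over $j<K$ yields $\gamma\sum_{j<K}R_j\le R_0+2|\mathcal S|\sqrt K$. Hence some $j<K$ has $R_j\le C/(\gamma\sqrt K)$. By (5) and Lemma 3,

$$F(m)\le C\,F(m_{1:j\ell})\le C\gamma^{-1/2}K^{-1/4}.$$

This bound does not depend on $m$. Choose $K$ so that it is at most $1/2$. Then (5) gives $\max_{|m|=d}F(m)\le C2^{-\lfloor d/(K\ell)\rfloor}$, and Lemma 3 gives CM. ∎

**Lemma 5 (A finite horizon suffices).** *There is an integer $D\ge1$ with the following property. If a nonzero vector is silent along some mask of length $D$, then a nonzero vector is silent along every prefix of some periodic mask. For rational parameters, $D$ is computable.*

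*Proof.* *Cells.* Partition $\mathcal U$ into *cells* according to which $\phi\in\Phi$ attain $\|v\|=v\phi$. There are finitely many cells. Each is defined by linear equations and strict linear inequalities, so it is convex and relatively open. The norm is linear on each cell, and $\{0\}$ is a cell because $\Phi=-\Phi$.

For a cell $\chi$ and a mask letter $c\in\{0,1\}$, consider the loss

$$v\mapsto\|v\|-\sum_{a\in\mathcal W(c)}\|vM_a\|.$$

It is concave and nonnegative on the relatively open set $\chi$, so it vanishes either everywhere on $\chi$ or nowhere. In the first case call $(\chi,c)$ *lossless*.

Suppose $(\chi,c)$ is lossless. The convex functions $\|vM_a\|$ have a linear sum on $\chi$, so each is affine there. For $\phi\in\Phi$, the function $\|vM_a\|-vM_a\phi$ is then affine and nonnegative on $\chi$, and it too vanishes everywhere or nowhere. Hence $M_a$ maps all of $\chi$ into a single cell, which we denote $\chi a$.

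*Linearization.* For a vector $v$ and a mask $m$, record one second moment per cell:

$$Q_\chi(v,m)=\sum_{\xi\in\mathcal W(m):\ vM_\xi\in\chi}(vM_\xi)\otimes(vM_\xi).$$

The tuple $Q=(Q_\chi)_\chi$ lies in a finite-dimensional space $\mathcal Q$, the product of one copy of $\mathcal U\otimes\mathcal U$ per cell. Let $\mathcal G_c\subseteq\mathcal Q$ be the subspace defined by

$$Q_\chi=0\ \text{ whenever }(\chi,c)\text{ is not lossless},\qquad\sum_\chi\sum_{a\in\mathcal W(c)}Q_\chi\,(M_a\mathbf 1\otimes M_a\mathbf 1)=0.$$

Define a linear map $L_c$ on $\mathcal Q$ by

$$(L_cQ)_{\chi'}=\sum_{\chi:\ (\chi,c)\text{ lossless}}\ \ \sum_{a\in\mathcal W(c):\ \chi a=\chi'}Q_\chi\,(M_a\otimes M_a).$$

A sum of squares vanishes only if every term does. So $Q(v,m)\in\mathcal G_c$ holds exactly when appending $c$ loses no norm and leaves every resulting vector with zero mass. In that case $Q(v,mc)=L_cQ(v,m)$. By induction, for $d\ge1$, the vector $v$ is silent along $c_1\cdots c_d$ if and only if

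$$L_{c_j}\cdots L_{c_1}Q(v,\emptyset)\in\mathcal G_{c_{j+1}}\qquad\text{for }0\le j<d.\tag{8}$$

*Stabilization.* Set

$$Z_0=\mathcal Q,\qquad Z_{d+1}=\bigcup_{c\in\{0,1\}}\big(\mathcal G_c\cap L_c^{-1}Z_d\big).$$

By (8), $v$ is silent along some mask of length $d\ge1$ if and only if $Q(v,\emptyset)\in Z_d$. By induction, the sets $Z_d$ are finite unions of subspaces and are decreasing. They are algebraic sets, so Hilbert's basis theorem gives $D\ge1$ with $Z_D=Z_{D+1}$.

*Periodicity.* Write $Z_D=\Lambda_1\cup\dots\cup\Lambda_n$ as a union of subspaces. A real subspace contained in a finite union of subspaces lies in one of them. Since $Z_D=Z_{D+1}$, each index $i$ has a letter $c(i)$ and a successor $i'$ with

$$\Lambda_i\subseteq\mathcal G_{c(i)},\qquad L_{c(i)}\Lambda_i\subseteq\Lambda_{i'}.$$

Suppose $v\ne0$ and $Q(v,\emptyset)\in\Lambda_i$. Following successors from $i$ produces an eventually periodic mask. By (8), $v$ is silent along all its prefixes. After the initial nonperiodic segment, some descendant $vM_\xi$ is nonzero. That descendant is silent along every prefix of the periodic remainder.

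*Computability.* For rational parameters, $\mathcal U$, $\Phi$ and the cells have computable rational descriptions. Losslessness and the cells $\chi a$ can be read off at one rational point of each cell. Each $Z_d$ is then computable by linear algebra. The equality $Z_d=Z_{d+1}$ is tested by inclusions between individual subspaces. ∎

*Proof of Theorem 2.* Take $D$ from Lemma 5. If no nonzero vector is silent along a mask of length $D$, Lemma 4 gives (i). Otherwise Lemma 5 and (6) give a periodic mask with $J(m_{1:d})\ge c_0$ for all $d$. Lemma 1(c) and the monotonicity of $\bar\kappa$ then give $\inf_d\bar\kappa(d)>0$. This is (ii), which excludes (i).

The algorithm computes $D$ and asks whether any of the $2^D$ masks of that length has a nonzero silent vector. The conditions of Definition 2 are piecewise linear with rational coefficients, so this reduces to finitely many linear feasibility problems. ∎

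*Proof of Corollary 1.* Theorem 1(b) shows that item 1 implies item 2, and that items 2 and 4 are equivalent. Item 2 clearly implies item 3.

If item 1 fails, take the periodic mask of Theorem 2, extend it to $\mathbb Z$, and randomize its phase. Each finite window is a subword of a prefix of the original mask, so its gap information is at least $c_0$. Lemma 2 gives a parity of size at least two along this mask, and item 3 fails. This proves the equivalence. The claim about excess entropy is item 4 with $d=0$.

Now suppose $\pi(uu')\ge c\,\pi(u)\pi(u')$. Let $\tilde\pi$ be the law under which $x_{\le0}$ and $x_{>0}$ are independent with their original marginals. Then $\pi\ge c\tilde\pi$, and $J_0<\infty$ gives $\pi\ll\tilde\pi$. So the two laws have the same null sets, and this remains true after adjoining an independent mask.

In any parity, Theorem 1(c) gives Borel functions with

$$\theta_0=\theta^-(y,x_{\le0})=\theta^+(y,x_{>0})$$

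almost surely under $\pi$, and hence under $\tilde\pi$. Under $\tilde\pi$ the two functions are independent given $y$. Being equal, they are almost surely a function of $y$. The same then holds under $\pi$, so the parity has size one.

It remains to check the product condition in the two cases named after the corollary. For state emissions, $M_a$ is $\Gamma$ times a diagonal matrix, and a Doeblin kernel satisfies $\Gamma\ge c\mathbf 1\mu$ entrywise. This gives the condition directly.

If instead $\Gamma$ is irreducible and aperiodic, then $\Gamma^\ell\ge c\mathbf 1\mu$ for some $\ell$ and $c>0$. Suppose all masked conditionals are at least $q>0$, and write $u=u_0u_1$ with $|u_1|=\ell$. Then

$$\pi(uu')\ge q^\ell\,\pi(u_0\,\mathsf{mask}^\ell\,u')\ge q^\ell c\,\pi(u_0)\pi(u')\ge q^\ell c\,\pi(u)\pi(u').$$

Shorter words $u$ follow by summing over their left extensions. ∎

### A.4 End-to-end guarantees

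We write $A_j$ and $G_j$ also for the tokens in these intervals. Intervals beyond $N$ are empty.

*Proof of Theorem 3(a).* Let the denoiser output the true conditional given the prompt and the generated tokens it is allowed to read. All entropies and informations in this proof are conditional on $x_z$. By the chain rule within each interval,

$$\mathcal K(z)=\sum_j\big[H(A_j)+H(G_j\mid A_j,A_{j+1})\big]-H(x_{1:N}).$$

Let $B_j$ be the tokens of $[N]$ to the left of $A_j$. We have

$$H(A_{j+1})+H(G_j\mid A_j,A_{j+1})=H(G_j,A_{j+1}\mid A_j)+I(A_j;A_{j+1})$$

and

$$H(x_{1:N})=H(A_1)+\sum_jH(G_j,A_{j+1}\mid A_j,B_j).$$

Substituting gives

$$\mathcal K(z)=\sum_{j=1}^{\lceil N/2g\rceil}\big[I(A_j;A_{j+1})+I(G_j,A_{j+1};B_j\mid A_j)\big].$$

Conditioning on prompt tokens outside a gap does not increase the information across it. The first term is therefore at most $J(m^{(j)})$, with $G_j$ as the gap. The second is at most $J(1^g)$, with $A_j$ as the gap. If a gap is truncated by $N$, nothing lies to its right and the corresponding term is zero. ∎

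*Proof of Theorem 3(b).* The upper bound follows from (a), because $J_g\to\log k$ and $J(1^g)\to0$.

For the lower bound, let $K=\lfloor N/2g\rfloor$ and assume $K\ge2$. Under a block-local decoder, $A_1,\dots,A_K$ are independent given the prompt. The same holds for a fixed $T$-step schedule with window $w$ and $2wT\le g$. To see this, give each position an independent sampling seed. Given the prompt, an output token depends only on seeds within distance $w(T-1)$, so different intervals $A_j$ use disjoint seeds.

For either kind of decoder, data processing gives

$$\mathcal K(z)\ge\sum_{j\le K}H(A_j\mid x_z)-H(A_1,\dots,A_K\mid x_z)\ge\sum_{j<K}I(A_j;A_{j+1}\mid x_z).\tag{9}$$

Take a stationary mask $m$ with $k_m=k$, and let $z=\{i\in[N]:m_i=1\}$. Fix $j<K$, and let $X^-$ and $X^+$ be the infinite halves of the source to the left and right of $G_j$. Lemma 2 gives $\mathbb EJ(m_{1:g})\ge\log k$. By (1) and the definition (2) of $\beta$,

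$$I(X^-;X^+\mid m,x_z)\ge\log k-\beta(g).$$

By the chain rule, the left side equals

$$I(A_j;A_{j+1}\mid m,x_z)+I(X^-;X^+\mid A_j,m,x_z)+I(A_j;X^+\mid A_{j+1},m,x_z).$$

Each of the last two terms is at most $J(1^g)$, by (1). The right side of (9) therefore has average over $m$ at least

$$(K-1)\big(\log k-\beta(g)-2J(1^g)\big).$$

Some prompt attains this average, and it can be chosen without reference to the decoder. Both $\beta(g)$ and $J(1^g)$ tend to zero and do not depend on $N$. ∎

*Proof of Corollary 2.* Let $\mathcal R(f)$ be the log-loss risk under the dilated weighting. Since the schedule is deterministic,

$$\mathrm{KL}(\pi\Vert p_{\mathrm{alg}})=N\mathcal R(f)-H(x_{1:N}).$$

Let $f^\star$ be the true conditional given the visible tokens within distance $w=2g$. By stationarity, it is a function of the window contents alone. It reads everything that the block-local denoiser reads, so its risk is no larger. Theorem 3(a) with $z=\emptyset$ gives

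$$N\mathcal R(f^\star)-H(x_{1:N})\le N\varepsilon'.$$

Mixing $f^\star$ with the uniform distribution at weight $\lambda=|\mathcal V|p_{\min}\le\varepsilon'/10$ puts it in $\mathcal F_w$. This adds at most $-\log(1-\lambda)\le\varepsilon'/2$ to its risk.

Finally we use the estimation bound of Sheriff (2026, Lemma 2 and the proof of Theorem 1). It rests on Hoeffding's inequality over a finite cover and needs no mixing assumption. With $\ell_{\max}=\log(1/p_{\min})$, it states that if

$$n\ge\frac{72\ell_{\max}^2}{\varepsilon'^2}\Big[(|\mathcal V|+1)^{2w}|\mathcal V|\log\frac{72\ell_{\max}}{\varepsilon'}+\log\frac2\delta\Big],$$

then, with probability at least $1-\delta$, the empirical risk minimizer on $n$ sequences has risk within $\varepsilon'/2$ of the best in $\mathcal F_w$. Since $w\le2\tau\log(C/\varepsilon')+2$, this sample size is polynomial in $1/\varepsilon'$ and independent of $N$. The three contributions sum to at most $2N\varepsilon'$. Taking $\varepsilon'=\varepsilon/(2N)$ gives the stated step count. ∎
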